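# A LINEAR LOWER BOUND FOR RANDOMIZED BLACK-BOX ACCELERATIONS OF THE WEISZFELD ALGORITHM WITH NARROW BAND WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weiszfeld algorithm minimizes a sum of $m$ Euclidean norms in $\Re^l$ by solving least squares problems with diagonal weights. Li's Newton acceleration uses weights of band width $l$ instead. In this paper, it is shown that this band width cannot be reduced in a fast and accurate black-box method, i.e., one which sees the coefficient matrix only through exact weighted solves and matrix-vector products. For $l\ge2$ and band width less than $l$, every such method, even a randomized one, needs $\Omega(m)$ solves or products in the worst case to reach a relative accuracy of order $m^{-10}$. With band width $l$, $O(\sqrt m\log m)$ solves are known to suffice. The hard problems are dense and random. With high probability they are smooth at the solution, and one solve with $2$-by-$2$ weighting blocks reaches the required accuracy. In the plane, the bound also holds for dense weights which do not couple the two coordinates. If a positive semidefinite term of rank $m-q$ may be added to each such weight, the hard problems need, and can be solved with, a number of calls of order $q$.

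**Key Words.** location problem, Euclidean distance, Weiszfeld method, weighted least squares, randomized algorithm, lower bound

**1. Sums of Euclidean Norms.** Many problems of continuous location ask for points which minimize a total Euclidean distance. Fermat's problem and its multifacility extensions are all instances of

$$\min_{x\in\Re^n}\ \psi(x)\stackrel{\rm def}{=}\sum_{i=1}^m\|A_i^Tx-b_i\|,\tag{1}$$

where $A_i\in\Re^{n\times l}$, $b_i\in\Re^l$, $b=[b_1;\cdots;b_m]$, and $A=[A_1,\cdots,A_m]$ has full row rank. We call $x$ an *$\epsilon$-solution* if $\psi(x)\le(1+\epsilon)\min\psi$.

Most methods for (1) spend their time on weighted least squares problems, and they fall into two groups. The first group, beginning with Weiszfeld [13], uses diagonal weights. For a location problem, the system then splits into one graph Laplacian system for each coordinate. Chin, Mądry, Miller and Peng [4] show that about $m^{1/3}\epsilon^{-8/3}$ diagonally weighted solves give an $\epsilon$-solution. Ene and Vladu [7] improve the dependence on $\epsilon$ for $l=1$, but it remains polynomial.

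The second group uses $l$-by-$l$ weighting blocks, which can represent the curvature of the norm. Li [10] proposes the N-Weiszfeld algorithm, whose main extra cost over the Weiszfeld algorithm is to form and factor a weighting matrix of band width $l$, and observes much faster convergence. Interior point methods use the same band structure and need $O(\sqrt m\log(m/\epsilon))$ solves [11, 14].

It is natural to ask whether the wider band is necessary. A method could choose its diagonal weights adaptively, let them differ by many orders of magnitude, sample them at random, and combine all its earlier steps. For $l=1$, diagonal weights do give a logarithmic dependence on $\epsilon$ with a sublinear dependence on $m$.

Earlier work leaves this question open for $l\ge2$. Kyng and Zhang [9] prove that certain block weighted systems, including those from total variation minimization, are as hard as general linear systems. This is a reduction and does not bound the number of solves. Braverman, Hazan, Simchowitz and Woodworth [3] prove that randomized methods need linearly many matrix-vector products to solve a linear system to inverse polynomial accuracy. Related bounds are given in [6] and, for deterministic methods for matrix games, in [8]. These bounds concern products only. A solve is much more powerful: with extreme diagonal weights, it applies the inverse of any chosen nonsingular $n$-by-$n$ submatrix of $A$ to arbitrary precision.

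In this paper, we prove that the wider band is necessary for black-box methods. If $l\ge2$ and the weights have band width less than $l$, a randomized method needs $\Omega(\min\{m,\epsilon^{-1/10}\})$ solves or products in the worst case. No restriction is placed on the condition numbers of the weights or on the work between solves.

From [3] we take the idea that an unseen part of a Gaussian matrix can make the matrix nearly singular. After a solve, however, the unseen part is no longer Gaussian. We identify its distribution exactly, and we show that on a suitably scaled problem narrow band weights have little effect on the entry which matters.

We describe the class of methods in §2 and the hard problems in §3. In §4 we determine what a solve reveals, and in §5 we estimate its influence. The lower bound is proved in §6, and §7 contains concluding remarks.

We use the following notation. The residual is $r=A^Tx-b$, and $\|\cdot\|$ is the Euclidean or the spectral norm. The vector of all ones in $\Re^m$ is $e$. For $z\in\Re^m$ and $u\in\Re^2$, let $z\otimes u=[z_1u;\cdots;z_mu]$. The orthogonal projector onto a subspace $X$ is $P_X$, and ${\rm bdiag}(\cdot)$ is a block diagonal matrix. As in [10], $W$ has *band width $w$* if $W_{ij}=0$ whenever $|i-j|\ge w$, so a diagonal matrix has band width one.

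**2. Black-Box Reweighting Methods.** A *black-box method* is given $b$ and the dimensions. It learns about $A$ through *calls* of two kinds.

A *product* submits vectors $x$ and $\lambda$, and receives $A^Tx$ and $A\lambda$. A *solve* submits a symmetric positive definite weight $W$ and vectors $y$ and $c$. It receives $x$ and $A^Tx$, where

$$AWA^Tx=AWy-c.\tag{2}$$

For $c=0$ this is a weighted least squares problem. All answers are exact. Each call, and the final output $\hat x$, may be any Borel function of $b$, the previous answers and a random seed.

A Weiszfeld step is a solve with $W={\rm bdiag}(I_l/\|r_i\|)$. An N-Weiszfeld step is a solve with a block diagonal weight computed from the residuals and multipliers, and its line search needs no further call. A Newton step for the barrier function $\omega\sum s_i-\sum\log(s_i^2-\|r_i\|^2)$ is also one block diagonal solve, once the variables $s_i$ are eliminated. Hence the $O(\sqrt m\log(m/\epsilon))$ bound quoted in §1 is attained by a black-box method with band width $l$.

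Until Corollary 7 we take $l=2$. A vector in $\Re^{2m}$ is of the *first kind* if it has the form $z\otimes[1;0]$, and of the *second kind* if it has the form $z\otimes[0;1]$. A symmetric matrix is *separable* if it maps the vectors of each kind to vectors of the same kind. For an integer $0\le q\le m$, let

$$\mathcal W_q\stackrel{\rm def}{=}\{W_0+W_1:\ W_0\succ0\text{ is separable},\ W_1\succeq0,\ {\rm rank}\,W_1\le m-q\}.$$

The class $\mathcal W_m$ contains all diagonal weights, and it also permits dense coupling between different terms of (1). A positive definite $2$-by-$2$ matrix is a positive multiple of $I_2$ plus a semidefinite matrix of rank at most one. Thus $\mathcal W_q$ permits full Newton blocks on any $m-q$ terms, and these terms may change from one solve to the next.

**3. A Random Planar Problem.** If a residual $r_i$ points in the direction $u$, then $\|r_i\|$ has curvature only in the perpendicular direction $v$. We choose

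$$u=[1;1]/\sqrt2,\qquad v=[1;-1]/\sqrt2,$$

so that a separable weight gives $z\otimes u$ and $z\otimes v$ the same length. The problem is described in FIG. 1.

---

**The Random Problem.** Let $120\le q\le m$ be integers and let $0<\alpha<1$. Set $n=m$ and

$$K=\lfloor q/20\rfloor,\quad d=2K+3,\quad\delta=\alpha m^{-5/2},\quad L=3\alpha^{-2}m^{7/2},\quad\epsilon=\alpha^6m^{-10}.$$

**Step 1** Draw $F,G\in\Re^{m\times m}$ and $g\in\Re^m$ with independent standard normal entries.

**Step 2** Let $\Delta={\rm bdiag}(I_{m-d},\delta I_d)$, $U=(I-ee^T/m)F$ and $V=G\Delta$.

**Step 3** Define $A$ and $b$ by

$$A^Tx=(Ux)\otimes u+(Vx)\otimes v,\qquad b=Le\otimes u+g\otimes v.$$

FIG. 1. *A Random Sum of Euclidean Norms in the Plane*

---

The matrix $A$ has full row rank almost surely. We use three known estimates for an $m$-by-$m$ standard normal matrix $G$. For $s>0$ and a fixed unit vector $z$,

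$$\Pr(\|G\|>3\sqrt m)\le e^{-m/2},\qquad \Pr(\|G^{-1}z\|>s)\le\frac1s,\tag{3}$$

$$\Pr(\sigma_{\min}(G)\le s)\le2.35\,s\sqrt m.\tag{4}$$

The first is from [5, Theorem II.13], and the other two are from [12, §3]. Define the events

$$\mathcal E=\{\|F\|\le3\sqrt m,\ \|G\|\le3\sqrt m\},\qquad\mathcal E'=\mathcal E\cap\{\|G^{-1}g\|\le\sqrt m/\alpha\}.$$

From (3) and ${\rm E}\|g\|\le\sqrt m$,

$$\Pr(\mathcal E')\ge1-\alpha-2e^{-m/2}.\tag{5}$$

LEMMA 1. *On the event $\mathcal E'$ the following hold.*

1. *The unique solution of (1) is $x^*=V^{-1}g$, and no residual $r_i$ vanishes at $x^*$.*
2. *Every $\epsilon$-solution satisfies $\|Vx-g\|\le6\alpha/\sqrt m$.*
3. *The solve with $W^*={\rm bdiag}(\epsilon^2I_2+vv^T)$, $y=b$ and $c=0$ returns an $\epsilon$-solution.*

*Proof.* Let $a=Le-Ux$ and $w=g-Vx$. Then $\|r_i\|^2=a_i^2+w_i^2$. Since $e^TU=0$, we have $\sum a_i=Lm$ and

$$\psi(x)-Lm=\sum_{i=1}^m(\|r_i\|-a_i).$$

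Each term is nonnegative, and the sum vanishes exactly when $w=0$ and $a\ge0$. On $\mathcal E'$,

$$\|Ux^*\|\le3\sqrt m\cdot\frac{\sqrt m}{\alpha\delta}=L.$$

The components of $Ux^*$ sum to zero, so each is strictly less than $L$. This proves the first statement and gives $\min\psi=Lm$.

Next, $w_i^2=(\|r_i\|+a_i)(\|r_i\|-a_i)\le2\psi(x)(\|r_i\|-a_i)$. For an $\epsilon$-solution, summation gives $\|w\|^2\le4\epsilon L^2m^2=36\alpha^2/m$.

The solve in the third statement minimizes $\epsilon^2\|Ux\|^2+(1+\epsilon^2)\|w\|^2$. Comparison with $x^*$ gives $\|Ux\|\le L$ and $\|w\|\le\epsilon L$. Hence $a\ge0$ and $\psi(x)\le Lm+\sqrt m\,\epsilon L\le(1+\epsilon)Lm$. ■

*Remark 1.* On $\mathcal E'$, the function $\psi$ is smooth near $x^*$, and its Hessian $V^T{\rm diag}(1/\|r_i^*\|)V$ at $x^*$ is positive definite. The problem is therefore nondegenerate in the sense of [10].

*Remark 2.* The two groups of variables have different roles. The last $d$ columns of $V$ are small, so a small change in them can make $V$ singular. The first $m-d$ columns will be used to show that solves with weights in $\mathcal W_q$ are insensitive to such a change.

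**4. Towards a Lower Bound: What a Solve Reveals.** Fix a black-box method which makes at most $K$ calls, with all weights in $\mathcal W_q$. We pad it to exactly $K$ calls with trivial products, and append one more product at its output $\hat x$. Write $M=A^T$.

Let $\mathcal U=\{z\otimes u\}$ and $\mathcal V=\{z\otimes v\}$, so that $\Re^{2m}=\mathcal U\oplus\mathcal V$. Let $\mathcal X_1$ and $\mathcal X_2$ be spanned by the first $m-d$ and the last $d$ coordinate vectors of $\Re^m$. A *split pair* $(X,N)$ consists of subspaces

$$X=X_1\oplus X_2,\quad X_i\subset\mathcal X_i,\qquad N=N_u\oplus N_v,\quad e\otimes u\in N_u\subset\mathcal U,\quad N_v\subset\mathcal V.$$

It divides $M$ into a *hidden part* and a *known part*:

$$Y=P_{N^\perp}MP_{X^\perp},\qquad M^0=M-Y.$$

The known part determines $Mx$ for $x\in X$ and $M^T\lambda$ for $\lambda\in N$. We write $\mathcal U',\mathcal V'$ for the intersections of $\mathcal U,\mathcal V$ with $N^\perp$, and $\mathcal X_1',\mathcal X_2'$ for those of $\mathcal X_1,\mathcal X_2$ with $X^\perp$.

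For a fixed split pair, $Y$ and $M^0$ are independent. Denote the distribution of $Y$ by $\gamma_{X,N}$. In orthonormal bases of the four primed spaces, its entries are independent centered normal variables. Those mapping $\mathcal X_2'$ to $\mathcal V'$ have variance $\delta^2$, and all others have variance one.

To *enlarge* a split pair by $(x,\lambda)$ means to add the two components of $x$ to $X_1,X_2$ and the two components of $\lambda$ to $N_u,N_v$. The next lemma shows that each solve also multiplies the density of the hidden part by a determinant. This is a Jacobian factor, as in the Rice formula [1].

LEMMA 2. *After adding independent random variables to the probability space, there are a $\sigma$-field $\mathcal F$ and a random split pair $(X,N)$ with the following properties.*

1. *The seed, $g$, all calls and answers, $(X,N)$ and $M^0$ are $\mathcal F$-measurable.*
2. *The dimensions of $X_1,X_2,N_v$ are at most $K+1$, and that of $N_u$ is at most $K+2$.*
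3. *Let $W^1,\dots,W^J$, $J\le K$, be the weights of the solves. Given $\mathcal F$, the distribution of $Y$ is proportional to*

$$f(M^0+Y)\,\gamma_{X,N}(dY),\qquad f(M)\stackrel{\rm def}{=}\prod_{k=1}^J\det(M^TW^kM).\tag{6}$$

*Proof.* We use induction on the calls. Initially $X=\{0\}$, $N={\rm span}(e\otimes u)$, $f=1$, and the $\sigma$-field is generated by $g$ and the seed. Condition on the current $\sigma$-field, so that the next call is fixed.

For a product, enlarge the pair by the submitted vectors and reveal the new known part. This conditions (6) on some of its Gaussian coordinates, which preserves its form.

For a solve, let $\lambda=W(y-Mx)$. Then (2) is equivalent to

$$\begin{bmatrix}W^{-1}&M\\M^T&0\end{bmatrix}\begin{bmatrix}\lambda\\x\end{bmatrix}=\begin{bmatrix}y\\c\end{bmatrix}.\tag{7}$$

The determinant of this system has absolute value $\det(M^TWM)/\det W>0$. Let $\hat f(M)=f(M)\det(M^TWM)$.

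We first perturb the right-hand side. Add $\theta\omega$ to it, where $\theta>0$ and $\omega$ is an independent standard normal vector. Let $(\lambda_\theta,x_\theta)$ be the solution, and let $(X_\theta,N_\theta)$ be the pair enlarged by it. Given $M$, the density of $(\lambda_\theta,x_\theta)$ at a point $(\lambda',x')$ is

$$\varphi_\theta\big([W^{-1}\lambda'+Mx'-y;\ M^T\lambda'-c]\big)\,\frac{\det(M^TWM)}{\det W},$$

where $\varphi_\theta$ is the density of $\theta\omega$. The first factor depends on $M$ only through its known part for the pair enlarged by $(x',\lambda')$. By Bayes' formula, given $(\lambda_\theta,x_\theta)$ and the new known part, the new hidden part has distribution (6) with $\hat f$ in place of $f$. Consequently, for every bounded continuous function $\Phi$,

$${\rm E}\,\Phi(M,X_\theta,N_\theta)={\rm E}\,\tilde\Phi(M,X_\theta,N_\theta),\tag{8}$$

where subspaces are identified with their projectors and

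$$\tilde\Phi(M,X,N)\stackrel{\rm def}{=}\frac{\int\Phi(M^0+Y,X,N)\,\hat f(M^0+Y)\,\gamma_{X,N}(dY)}{\int\hat f(M^0+Y)\,\gamma_{X,N}(dY)}.$$

We now let $\theta\to0$. Both integrals can be written as expectations with $Y=P_{N^\perp}M'P_{X^\perp}$, where $M'$ is a fresh matrix drawn as in FIG. 1. Since $\hat f$ is a polynomial, both are continuous in $(M,P_X,P_N)$. The denominator is positive when $M$ has full column rank, because $\hat f\ge0$ and $\hat f(M)>0$. Thus $\tilde\Phi$ is bounded, and it is continuous at all such points.

Each of the four enlarged subspaces has the form $S+{\rm span}(z+\theta z')$. Here $z$ is a component of the unperturbed $x$ or $\lambda$, and $z'$ does not depend on $\theta$. If $z\notin S$, this subspace converges to $S+{\rm span}(z)$. If $z\in S$, it does not depend on $\theta$. Hence $(X_\theta,N_\theta)$ converges almost surely to a split pair $(\hat X,\hat N)$ with $x\in\hat X$ and $\lambda\in\hat N$. Each of the four dimensions has grown by at most one.

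By dominated convergence, (8) holds for $(\hat X,\hat N)$. Since $\Phi$ is arbitrary, this says that, given $(\hat X,\hat N)$ and the corresponding known part, the hidden part has distribution (6) with $\hat f$. We add this pair and its known part, but not $\omega$, to the $\sigma$-field.

The answer is now measurable. Indeed, $(\lambda,x)$ is the unique solution of (7) in $\hat N\times\hat X$, and on that space (7) involves only the known part. This completes the induction. ■

It is convenient to replace each factor in (6) by a square. The Cauchy–Binet expansion which does this is a standard tool for weighted least squares, e.g., [2].

A weight in $\mathcal W_q$ can be written as $W=CC^T$, where all but at most $m-q$ columns of $C$ are of the first or the second kind. Then

$$\det(M^TWM)=\sum_{|S|=m}\det(C_S^TM)^2,$$

where $C_S$ consists of the columns indexed by $S$. Given $\mathcal F$ and $M$, draw one set $S$ for each solve, independently, with probability proportional to its term. Let $\mathcal F'$ be generated by $\mathcal F$ and these sets.

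The matrix $C_S$ drawn for the $k$th solve has rank $m$. Let the columns of $Q_k$ be an orthonormal basis of its range, and define

$$D_k(M)=\det(Q_k^TM),\qquad p(M)=\prod_{k=1}^JD_k(M).$$

By Bayes' formula, the distribution of $Y$ given $\mathcal F'$ is proportional to

$$p(M^0+Y)^2\,\gamma_{X,N}(dY).\tag{9}$$

In particular $p(M)\ne0$ almost surely. At least $q$ columns of $C_S$ are of the first or the second kind. Therefore

$$\text{the range of $Q_k$ contains a subspace of dimension at least $q/2$ whose vectors are all of one kind.}\tag{10}$$

This is the only property of the weights that we use from now on.

**5. The Influence of the Determinants.** Since $d=2K+3$, we can choose an $\mathcal F$-measurable unit vector $\xi_0$ such that

$$\xi_0\in\mathcal X_2',\qquad P_{N_v}M\xi_0=0.\tag{11}$$

These are at most $2K+2$ known linear conditions on $\mathcal X_2$. They say that the $\mathcal V$-component of $M\xi_0$, which is $\delta(G\xi_0)\otimes v$, is entirely hidden.

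We want to show that $p$ is insensitive to this component. Let $Z_k=(Q_k^TM)^{-1}Q_k^T$. For any vectors $\tau$ and $\xi$,

$$D_k(M+s\tau\xi^T)=D_k(M)(1+s\,\xi^TZ_k\tau).\tag{12}$$

The relevant sensitivity is thus

$$\beta\stackrel{\rm def}{=}\sum_{k=1}^J\beta_k,\qquad\beta_k\stackrel{\rm def}{=}\|P_{\mathcal V'}Z_k^T\xi_0\|.$$

We need a bound on $\beta$ which does not depend on $\delta$. We first give a lemma which controls the sensitivity to entries of variance one.

LEMMA 3. *Let $z$ be a standard normal vector of dimension at most $m$. Let $\ell_1,\dots,\ell_J$ be affine functions of $z$, where $J\le m/20$. Then*

$$\sum_{k=1}^J{\rm E}\Big[\|\nabla\ell_k\|^2\prod_{i\ne k}\ell_i^2\Big]\le m\,{\rm E}\prod_{i=1}^J\ell_i^2.$$

*Proof.* Let $P=\prod\ell_i$. Differentiation gives

$$\sum_k\|\nabla\ell_k\|^2\prod_{i\ne k}\ell_i^2=\|\nabla P\|^2-P\sum_j\partial_j^2P.$$

Since $P$ has degree at most $J$, its Hermite expansion gives ${\rm E}\|\nabla P\|^2\le J\,{\rm E}P^2$. Gaussian integration by parts gives

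$${\rm E}[P\,\partial_j^2P]={\rm E}[(z_jP-\partial_jP)\,\partial_jP],\qquad{\rm E}(z_jP-\partial_jP)^2={\rm E}P^2+{\rm E}(\partial_jP)^2.$$

By the Cauchy–Schwarz inequality, the sum in the lemma is at most $(J+\sqrt{J(J+m)})\,{\rm E}P^2\le m\,{\rm E}P^2$. ■

The next lemma passes from the entries of variance one to those of variance $\delta^2$. The link is a $2$-by-$2$ minor of $Z_k$.

LEMMA 4. *The sensitivity satisfies ${\rm E}[\beta\,1_{\mathcal E}]\le12m^2$.*

*Proof.* Condition on $\mathcal F'$. Choose orthonormal bases $\{\rho_i\}$ of $\mathcal U'$, $\{\tau_j\}$ of $\mathcal V'$ and $\{\xi_h\}_{h\ge1}$ of $\mathcal X_1'$. Let $\partial_i$ denote differentiation with respect to $M$ in the direction $\rho_i\xi_0^T$, and $\partial_{jh}$ in the direction $\tau_j\xi_h^T$. The corresponding entries of $Y$ all have variance one under $\gamma_{X,N}$. Define nonnegative quantities $a_k,b_k,c_k$ by

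$$a_k^2=\sum_i\Big(\frac{\partial_iD_k}{D_k}\Big)^2,\qquad b_k^2=\sum_{j,h}\Big(\frac{\partial_{jh}D_k}{D_k}\Big)^2,\qquad c_k^2=\sum_{i,j,h}\Big(\frac{\partial_i\partial_{jh}D_k}{D_k}\Big)^2.$$

We claim that, under (9),

$${\rm E}\sum_ka_k^2\le m,\qquad{\rm E}\sum_kb_k^2\le m^2,\qquad{\rm E}\sum_kc_k^2\le m^3.\tag{13}$$

A determinant is affine in each column. Apply Lemma 3 to $D_1,\dots,D_J$ as functions of the entries $\{\rho_i^TY\xi_0\}_i$. Integrating over the other entries and dividing by $\int p^2\,d\gamma_{X,N}$ gives the first bound. The same argument for the entries $\{\tau_j^TY\xi_h\}_j$, summed over at most $m$ values of $h$, gives the second. Written without division, it reads

$$\sum_{k,j,h}\int(\partial_{jh}D_k)^2p_k^2\,d\gamma_{X,N}\le m^2\int p^2\,d\gamma_{X,N},\qquad p_k\stackrel{\rm def}{=}\prod_{i\ne k}D_i.$$

For the third bound, fix $k,j,h$. The function $\partial_{jh}D_k$ is also affine in $\{\rho_i^TY\xi_0\}_i$. Apply Lemma 3 with $D_k$ replaced by $\partial_{jh}D_k$, and keep only the $k$th term:

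$$\sum_i\int(\partial_i\partial_{jh}D_k)^2p_k^2\,d\gamma_{X,N}\le m\int(\partial_{jh}D_k)^2p_k^2\,d\gamma_{X,N}.$$

Summation over $k,j,h$ proves (13).

By (12), $\partial_iD_k/D_k=\xi_0^TZ_k\rho_i$ and $\partial_{jh}D_k/D_k=\xi_h^TZ_k\tau_j$. The determinant formula for a rank two update gives

$$\frac{\partial_i\partial_{jh}D_k}{D_k}=(\xi_0^TZ_k\rho_i)(\xi_h^TZ_k\tau_j)-(\xi_0^TZ_k\tau_j)(\xi_h^TZ_k\rho_i).$$

Solve for the last product and take Euclidean norms over the triples $(i,j,h)$. We obtain

$$\beta_k\,\mu_k\le a_kb_k+c_k,\qquad\mu_k^2\stackrel{\rm def}{=}\sum_{h,i}(\xi_h^TZ_k\rho_i)^2.\tag{14}$$

It remains to bound $\mu_k$ from below. Suppose the subspace in (10) is of the first kind; the other case is identical. Consider the vectors $\rho=z\otimes u$ for which $z\otimes[1;0]$ lies in that subspace. Each makes an angle of $45$ degrees with a vector in the range of $Q_k$, so $\|Q_k^T\rho\|\ge\|\rho\|/\sqrt2$. Since $Q_k^TMZ_k\rho=Q_k^T\rho$,

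$$\|Z_k\rho\|\ge\frac{\|\rho\|}{\sqrt2\,\|M\|}.$$

The requirements $\rho\in\mathcal U'$ and $Z_k\rho\in\mathcal X_1'$ impose at most $(K+2)+(d+K+1)=4K+6\le q/4$ linear conditions. A subspace of dimension at least $q/4$ remains. On $\mathcal E$ we have $\|M\|^2\le\|U\|^2+\|V\|^2\le18m$. Summing $\|Z_k\rho\|^2$ over an orthonormal basis of the remaining subspace,

$$\mu_k^2\ge\frac q4\cdot\frac1{36m}=\frac q{144m}.$$

Finally, (13), (14) and the Cauchy–Schwarz inequality give

$${\rm E}[\beta\,1_{\mathcal E}]\le12\sqrt{m/q}\,(1+\sqrt K)\,m^{3/2}\le12m^2.$$

The same bound holds after the conditioning on $\mathcal F'$ is removed. ■

**6. The Lower Bound.** The main result is Theorem 6. We first show that the method is unlikely to solve the linear system $Vx=g$.

The argument compares two probabilities. If $\hat x$ nearly solves the system and $G$ is nearly singular, then $g$ is nearly orthogonal to the last left singular vector of $G$. This is much less likely than near singularity alone. On the other hand, Lemma 4 implies that near singularity usually remains possible after everything the method has seen.

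LEMMA 5. *For every $\eta>0$,*

$$\Pr\big(\mathcal E\cap\{\|V\hat x-g\|\le\eta\}\big)\le30\eta\sqrt m+192\alpha.$$

*Proof.* Let $\nu\in\Re^m$ be a unit vector orthogonal to $G\xi$ for all $\xi\perp\xi_0$. Since $\xi_0\in\mathcal X_2$, the matrix $\Delta$ maps $\xi_0^\perp$ onto itself. We can therefore choose $\nu$ as a function of $\xi_0$ and the restriction of $M$ to $\xi_0^\perp$. Let $\tau\in\mathcal V'$ be a unit vector of which $P_{\mathcal V'}(\nu\otimes v)$ is a multiple, and set

$$t=\tau^TM\xi_0/\delta.$$

By (11), $(G\xi_0)\otimes v\in\mathcal V'$. Hence

$$\sigma_{\min}(G)\le\|G^T\nu\|=|\nu^TG\xi_0|\le|t|\le\|G\|.\tag{15}$$

Let $\mathcal G$ be generated by $\mathcal F'$ and the matrix $\bar M=M-\delta t\,\tau\xi_0^T$. This matrix agrees with $M$ on $\xi_0^\perp$, so $\tau$ is $\mathcal G$-measurable. By (9), the density of $t$ given $\mathcal G$ is proportional to

$$\varphi(s)P(s)^2,\qquad P(s)\stackrel{\rm def}{=}p(\bar M+\delta s\,\tau\xi_0^T),$$

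where $\varphi$ is the standard normal density. From (12),

$$\frac{P(s)}{P(t)}=\prod_{k=1}^J\big(1+\delta(s-t)\,\xi_0^TZ_k\tau\big),\qquad\sum_{k=1}^J|\xi_0^TZ_k\tau|\le\beta.$$

Suppose that

$$\delta\beta(1+|t|)\le1/4.\tag{16}$$

Then $|P(s)/P(t)|\le e^{(1+|s|)/4}$ for all $s$, and $P(s)/P(t)\ge3/4$ for $|s|\le1$. The first inequality gives $\int\varphi P^2\le2e^{5/8}P(t)^2<4P(t)^2$. Since $\varphi\ge0.24$ on $[-1,1]$, the conditional density is at least $1/30$ on that interval. Therefore

$$\Pr(|t|\le\sigma\mid\mathcal G)\ge\sigma/15\quad\text{for all }0<\sigma\le1.\tag{17}$$

Let $\Gamma\in\mathcal G$ be the event that (17) holds. On $\mathcal E$ we have $1+|t|\le4\sqrt m$ by (15). As (16) implies $\Gamma$, Lemma 4 and Markov's inequality give

$$\Pr(\mathcal E\setminus\Gamma)\le16\delta\sqrt m\cdot12m^2=192\alpha.\tag{18}$$

For $B>0$, let $\Sigma_B$ be the event that $\|V\hat x-g\|\le\eta$ and $\|\hat x\|\le B$. It belongs to $\mathcal F$, because the last call was a product at $\hat x$. From (17),

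$$\frac\sigma{15}\Pr(\Sigma_B\cap\Gamma)\le\Pr(\Sigma_B\cap\{|t|\le\sigma\}).\tag{19}$$

We bound the right-hand side using the original distribution of $(G,g)$. Let $\zeta$ be a unit left singular vector of $G$ for $\sigma_{\min}(G)$, chosen as a function of $G$ alone. On $\Sigma_B\cap\{|t|\le\sigma\}$, (15) gives $\sigma_{\min}(G)\le\sigma$, and

$$|\zeta^Tg|\le\|g-V\hat x\|+\|G^T\zeta\|\,\|\Delta\hat x\|\le\eta+\sigma B.$$

Given $G$, the variable $\zeta^Tg$ is standard normal. By (4), the right-hand side of (19) is at most

$$2.35\,\sigma\sqrt m\cdot\sqrt{2/\pi}\,(\eta+\sigma B)\le2\sigma\sqrt m\,(\eta+\sigma B).$$

Divide (19) by $\sigma$ and let $\sigma\to0$. This gives $\Pr(\Sigma_B\cap\Gamma)\le30\eta\sqrt m$. Letting $B\to\infty$ and adding (18) completes the proof. ■

We can now state the main result.

THEOREM 6. *Let $120\le q\le m$, $0<\alpha<1$ and $\epsilon=\alpha^6m^{-10}$. Let problem (1) be drawn as in FIG. 1.*

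1. *A randomized black-box method which makes at most $q/20$ calls, with all weights in $\mathcal W_q$, returns an $\epsilon$-solution with probability at most $373\alpha+2e^{-m/2}$.*
2. *With probability at least $1-\alpha-2e^{-m/2}$, an $\epsilon$-solution is obtained by one solve with the weight $W^*$ of band width two. The same point is obtained by $q+1$ solves with a weight in $\mathcal W_q$.*

*Proof.* Suppose that $\hat x$ is an $\epsilon$-solution. By Lemma 1, either $\mathcal E'$ fails, or $\mathcal E$ holds and $\|V\hat x-g\|\le6\alpha/\sqrt m$. By (5) and Lemma 5, the total probability is at most $\alpha+2e^{-m/2}+180\alpha+192\alpha$.

The claim about one solve is Lemma 1 together with (5). Let $W'$ be obtained from $W^*$ by omitting $vv^T$ from the first $q$ blocks. Then $W'\in\mathcal W_q$ and $W^*=W'+CC^T$, where $C$ has $q$ columns. A solve with weight $W'$, $y=W'^{-1}z$ and $c=0$ returns $(AW'A^T)^{-1}Az$ and its image under $A^T$. Take for $z$ the vector $W^*b$ and the $q$ columns of $C$. The Sherman–Morrison–Woodbury formula then gives $(AW^*A^T)^{-1}AW^*b$ with no further call. ■

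Taking $q=m$ covers every adaptive or random choice of diagonal weights in the plane. The freedom to use nondiagonal separable weights extends the result to band matrices in every dimension, including those which couple neighboring terms.

COROLLARY 7. *Let $l\ge2$ and $\epsilon>0$, and assume that*

$$m_0\stackrel{\rm def}{=}\min\{m,\lfloor(10^{18}\epsilon)^{-1/10}\rfloor\}\ge120.$$

*Consider a randomized black-box method whose weights have band width at most $l-1$. Assume that it returns an $\epsilon$-solution with probability at least $1/2$ for every problem (1) with $m$ terms in $\Re^l$ and $n=m_0$. Then it makes more than $m_0/20$ calls in the worst case.*

*Proof.* Draw a planar problem from FIG. 1 with $m_0$ terms, $q=m_0$ and $\alpha=10^{-3}$. Define an isometry $E:\Re^{2m_0}\to\Re^{ml}$ as follows. For odd $i$, the first and second coordinates of the $i$th planar term go to positions $1$ and $l$ of the $i$th block. For even $i$, they go to positions $l$ and $1$. All other positions are zero. The data $EA^T$ and $Eb$ define a problem with $m$ terms in $\Re^l$ and the same objective function.

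A product for this problem is a product for the planar problem. A solve $(W,y,c)$ is a planar solve with weight $W_0=E^TWE$, target $W_0^{-1}E^TWy$ and the same $c$.

Two distinct occupied positions are less than $l-1$ apart only if they are the last position of one block and the first position of the next. By the alternation, such positions carry coordinates of the same kind. Hence $W_0$ is separable.

Since $\epsilon\le\alpha^6m_0^{-10}$, Theorem 6 shows that a method with at most $m_0/20$ calls succeeds with probability at most $0.373+2e^{-60}<1/2$. This contradicts the assumption. ■

**7. Conclusion.** We have shown that, for $l\ge2$, the band width $l$ used in the N-Weiszfeld algorithm is the smallest for which a black-box method can minimize every sum of $m$ Euclidean norms with $m^{1-c}\,{\rm polylog}(m/\epsilon)$ calls, for some $c>0$. Interior point methods attain $c=1/2$ with this band width. With any smaller band width, linearly many calls are needed at inverse polynomial accuracy, even if the method is randomized. On the random planar problems, the order of the bound is exact, including when a low rank term is added to each weight.

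The result has two limits. First, it counts calls on dense instances of (1). It does not bound the running time of a method which reads the entries of $A$ or uses the graph of a location problem. Second, the accuracy $m^{-10}$ and the constants have not been optimized. We do not know the coarsest accuracy at which randomized methods with diagonal weights need linearly many solves.
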